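# On the Convergence of Value Iteration with Rounded Backups

Claude

*Autonomous unpublished manuscript*

***Abstract*— Value iteration keeps one number per state and can be run in any state order, but it may need a number of backups proportional to the horizon $H=1/(1-\gamma)$. This paper shows that rounding alone removes this dependence. Let there be $n$ states, with rewards and normalised values in $[0,1]$. (1) If every backup is rounded, in the direction in which the values move, to a fixed grid that depends only on $n$, $H$ and $\epsilon$, then value iteration stops within $\epsilon$ of the optimum after $(n\log H/\epsilon)^{O(\log n)}$ value changes, in any order. For fixed $n$ and $\epsilon$ the bound is $O((\log H)^{\lfloor\log_2n\rfloor})$. (2) Analogous bounds hold for discounted zero-sum games, for updates of best actions only, and for stochastic shortest paths with positive costs. (3) If one optimal policy relaxes within $\Delta\le H/2$ steps to mixtures of $K$ distributions, the number of changes per state does not depend on $n$. For fixed $K$ and $\epsilon$, the running time is then $\Delta$ times the size of the model, up to polylogarithmic factors. (4) The exponent in (1) is optimal up to an additive 3 among all monotone, memoryless backup rules that start from zero and ignore state names, whatever the order of backups.**

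## I. Introduction And Motivation

We study planning in finite Markov decision processes (MDPs) with discount factor $\gamma<1$ and horizon $H=1/(1-\gamma)$, and also in undiscounted shortest path problems [1]. Discounted values are divided by $H$, so that rewards in $[0,1]$ give values in $[0,1]$. The Bellman backup then replaces $V(x)$ by

$$(FV)(x)=\max_a\Big\{Q_V(x,a)=(1-\gamma)R_x(a)+\gamma\sum_yT_{x,a}(y)V(y)\Big\}.\tag{1}$$

Value iteration (VI) repeats this operation. It needs no coordination between states and tolerates outdated information [2].

Much work has tried to make VI faster while keeping its simplicity. Prioritised sweeping [3] and backward value iteration [4] change the order of backups. Grześ and Hoey [5] analysed the order, the initialisation and the restriction of backups to best actions, and argued that small changes to standard VI can bring large savings. None of these changes removes the dependence on $H$. On a cycle of two states with reward 1, started from zero, every order needs $\Omega(H)$ backups to reach a constant accuracy. This is exponential in the length of the input, and undiscounted problems can be equally slow [6]. We ask how much any simple modification of the backup can achieve.

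Faster methods are known if the form of VI is given up. MDPs are solved in polynomial time by linear programming; see [7] for recent running times. For Markov chains, preprocessing and nested guessing reduce the number of backups to a subexponential one [8]. Recent preprints give quasi-polynomial algorithms for stochastic games and sup-norm contractions [9], [10], and polynomial-time approximation of concurrent games [11]. We do not improve on these centralised algorithms in the worst case. To our knowledge, however, no subexponential bound was known for a memoryless backup rule that can be applied in arbitrary order.

Our contributions are as follows: (1) Equation 1, followed by rounding to a fixed grid, is shown to converge after quasi-polynomially many value changes; (2) the result is extended to updates of best actions only and to shortest path problems; (3) a bound that is independent of the number of states is proved when an optimal policy has few metastable regions, which gives a nearly linear running time for that class; and (4) nearly matching lower bounds are derived.

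Section II fixes the notation, and Section III constructs the grid. Section IV proves the main convergence theorem. Section V treats best actions and proper policies, and Section VI treats large state spaces. Section VII proves the lower bounds, and Section VIII concludes.

## II. Background

### A. The Model

The MDP has $n$ states, $m$ state-action pairs and $M$ non-zero transition probabilities. Rewards lie in $[0,1]$ unless stated otherwise. The optimal value function is $V^*=FV^*$, and the value of a policy $\pi$ is $V^\pi$. An error of $\epsilon$ in our scale is an error of $\epsilon H$ in total discounted reward. Asymptotic statements assume $n,H\ge2$.

### B. Review of Relevant Concepts

We use the terminology of [5], [12].

*Definition 1:* $V$ is pessimistic if $V\le V^*$, and optimistic if $V\ge V^*$.

*Definition 2:* $V$ is monotone pessimistic if $V\le FV$, and monotone optimistic if $V\ge FV$.

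*Theorem 1:* A monotone pessimistic (optimistic) function is pessimistic (optimistic). If $V(x)\le Q_V(x,\pi(x))$ for all $x$, then $V\le V^\pi$.

This is standard [1], and follows by iterating the monotone contraction $F$ or its analogue for $\pi$. A backup is *single-sided* if its result is ignored when it would move the value in the wrong direction [13].

## III. Rounding The Value Function

Rounding up to a coarse uniform grid makes VI fast but wrong. On a cycle of two states with rewards 1 and 0, the first state gains a whole grid step in every sweep. The second should lose about $1/H$, but this loss is rounded away, so both values climb to 1 although the answer is about $1/2$. The grid must therefore have fine structure in enough places to stop every MDP near its true value, while remaining small.

The construction has parameters $K\ge1$, $\epsilon\in(0,1]$ and $H$. Let $k=\lfloor\log_2K\rfloor$, and let $\eta=2^{-p}$ be the largest power of two not exceeding $\epsilon/(16K(k+1))$. Put

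$$B=p+\lceil\log_2H\rceil,\qquad\delta=2^{-B}\le\frac{\epsilon}{16H},\qquad\Lambda=\frac{2B}{\eta}\le\frac{64K(k+1)B}{\epsilon}.$$

A binary string $w$ names the interval $[0.w,\;0.w+2^{-|w|}]$. A *block* is a string $0^r1u$ or $1^r0u$ with $r\ge1$ and $u\in\{0,1\}^p$.

*Definition 3:* The cells of level 0 are the strings of length $p$. The children of a cell are obtained by appending one block and cutting the result off at $B$ bits; they form the next level. The grid $G_j$ consists of the endpoints of the cells of level $j$. Cells and grids are extended to $\mathbb R$ with period 1. Rounding up and down to $G_j$ are written $\lceil\cdot\rceil_j$ and $\lfloor\cdot\rfloor_j$.

To find the cell of a number, read its first $p$ bits. Then, $j$ times, pass over the next run of equal bits and read $p+1$ more, never going beyond $B$ bits. Rounding thus takes $O(B)$ operations.

No block is a prefix of another, and every non-constant infinite string starts with a block. Hence the children of a cell tile it. There are at most $2B\cdot2^p=\Lambda$ of them, so the number of level-$j$ cells in $[0,1]$ is at most

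$$N_j=\Lambda^j/\eta.$$

The grids are nested and symmetric under $t\mapsto1-t$. A child $I'$ of $I$ that comes from an uncut block has length $2^{-r-1-p}|I|$, and its distance from both ends of $I$ is at least $2^{-r-1}|I|$. Therefore every child satisfies

$$|I'|=\delta\quad\text{or}\quad|I'|\le\eta\operatorname{dist}(I',\partial I).\tag{2}$$

The first lemma moves any small set of points close to the grid with little distortion.

*Lemma 1:* Let $I$ be a cell of level $i$, and let $P$ be a set of fewer than $2^j$ points in its interior. There is an increasing piecewise linear bijection $h:I\to I$, with slopes in $[(1-\eta)^j,(1+\eta)^j]$, such that $\lceil h(t)\rceil_{i+j}\le h(t)+\delta$ for all $t\in P$.

*Proof:* We use induction on $j$. If $P$ is empty, take the identity. Otherwise let $t$ be a median of $P$, so that fewer than $2^{j-1}$ points lie on either side of it. Let $I'$ be a child that contains $t$.

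If $|I'|=\delta$, let $h_1$ be the identity. If not, let $h_1$ fix the ends of $I$, send $t$ to the upper end of $I'$, and be linear on the two pieces in between. By (2), its slopes lie in $[1-\eta,1+\eta]$.

In both cases $h_1(t)$ is not interior to any child longer than $\delta$. Each such child therefore has fewer than $2^{j-1}$ points of $h_1(P)$ in its interior, and the induction hypothesis applies to it. Use the identity on children of length $\delta$, and let $h$ be $h_1$ followed by the resulting map. The points not covered by the induction hypothesis are endpoints of children or lie in children of length $\delta$, so they also satisfy the claim. ■

The second lemma makes the distortion concave.

*Lemma 2:* Let $Z\subset[0,1]$ have at most $K$ points. Each of the following is satisfied by some concave piecewise linear function $\varphi$ on $[0,1]$.

(a) The slopes lie in $[3/4,1]$ and drop by at least $\eta$ at each point of $Z\cap(0,1)$. Also $t+\epsilon/4\le\varphi(t)\le t+7\epsilon/8$ for all $t$, and $\lceil\varphi(z)\rceil_k\le\varphi(z)+\delta$ for $z\in Z$.

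(b) The slopes lie in $[1+\epsilon/8,1+\epsilon/2]$. Also $\varphi(0)=0$, and $\lceil\varphi(z)\rceil_{k+1}\le\varphi(z)+\delta$ for $z\in Z$.

*Proof:* Add points if necessary so that $Z=\{z_1<\dots<z_K\}$, and put $z_0=-\infty$, $z_{K+1}=\infty$. Let $s=1$ in case (a) and $s=1+\epsilon/2$ in case (b). Define

$$\alpha=(1-\eta)^{k+1},\qquad\beta=(1+\eta)^{k+1},\qquad\sigma_i=s(\alpha/\beta)^i.$$

Then $\sigma_{K+1}\ge s(1-\eta)^{2(k+1)(K+1)}\ge s(1-\epsilon/4)$.

Let $\psi$ be continuous with slope $\sigma_i/\beta$ on $(z_i,z_{i+1})$. If $h$ has slopes in $[\alpha,\beta]$, then $h\circ\psi$ has slopes in $[\sigma_{i+1},\sigma_i]$ on that interval. Let $\varphi$ interpolate $h\circ\psi$ linearly between the points of $Z\cup\{0,1\}$. It is concave, with slopes in $[s(1-\epsilon/4),s]$. It remains to choose $h$ and the additive constant in $\psi$.

For (b), take $\psi(0)=0$. Since $K<2^{k+1}$, Lemma 1 with $j=k+1$ applies to the points of $\psi(Z)$ interior to each cell of level 0. This defines $h$, with $h(0)=0$. Finally, $(1+\epsilon/2)(1-\epsilon/4)\ge1+\epsilon/8$.

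For (a), choose $\psi(1)\in[1+\epsilon/2,\,1+\epsilon/2+\eta)$ so that $\psi$ sends a median of $Z$ to a multiple of $\eta$. Each cell of level 0 then has at most $\lfloor K/2\rfloor<2^k$ points of $\psi(Z)$ in its interior, and Lemma 1 with $j=k$ defines $h$.

On $[0,1]$ we have $t+\epsilon/2\le\psi(t)\le t+3\epsilon/4+\eta$. The map $h$ moves no point by more than $\eta\le\epsilon/16$, which gives the bounds on $\varphi$. The slopes of $h$ now lie in $[\alpha/(1-\eta),\beta/(1+\eta)]$. Hence the slope of $\varphi$ is at least $\sigma_i/(1-\eta)$ to the left of $z_i$ and at most $\sigma_i/(1+\eta)$ to its right. The drop is at least $2\eta\sigma_i\ge\eta$. ■

Rounding iterates up to a finite set is known in static analysis as widening with thresholds [14]. The median recursion in Lemma 1 is adapted from the succinct tree coding of Jurdziński and Lazić [15], which followed the first quasi-polynomial algorithm for parity games [16]. For exact mean-payoff games, that approach is known not to give quasi-polynomial bounds [17]. It applies here because a small concave distortion of $V^*$ preserves the Bellman inequalities, as the next section shows.

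## IV. Value Iteration With Rounded Backups

We consider the two single-sided backups

$$V(x)\leftarrow\max\{V(x),\lceil(FV)(x)\rceil_k\},\tag{3}$$

$$V(x)\leftarrow\min\{V(x),\lfloor(FV)(x)\rfloor_k\}.\tag{4}$$

States may be chosen in any order, and a backup may read outdated values of its successors. We call $V$ *stable* if no backup that reads the current values would change it.

*Theorem 2:* Let $K=n$, and let the initial values lie in $G_k\cap[0,1]$.

1) If the initial function is pessimistic and (3) is used, then every state changes its value at most $N_k$ times. Once $V$ is stable, it is monotone optimistic and $V^*\le V\le V^*+\epsilon$. This part needs only $R\le1$ and $V^*\ge0$.
2) If the initial function is optimistic and (4) is used, then the same bound on changes holds. Once $V$ is stable, it is monotone pessimistic, and its greedy policy $\pi$ satisfies $V^*-\epsilon\le V\le V^\pi$.

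*Proof:* First, we construct a monotone optimistic function with values in the grid. Apply Lemma 2(a) to the set of values of $V^*$, and put

$$\overline V(x)=\lceil\varphi(V^*(x))\rceil_k.$$

Then $V^*\le\overline V\le\varphi\circ V^*+\delta\le V^*+\epsilon$.

Fix a state $x$. Let $\ell$ be a supporting line of $\varphi$ at $V^*(x)$, with slope in $[3/4,1]$, so that $\ell\ge\varphi$ on $[0,1]$. The function $\ell(t)-t$ is non-increasing and is at least $\epsilon/4$ at $t=1$. Hence $r\le\ell(r)-\epsilon/4$ for all $r\le1$. Since $\ell$ is affine and $\delta\le(1-\gamma)\epsilon/4$, every action satisfies

$$\begin{aligned}Q_{\overline V}(x,a)&\le(1-\gamma)\big(\ell(R_x(a))-\epsilon/4\big)+\gamma\sum_yT_{x,a}(y)\,\ell(V^*(y))+\delta\\&\le\ell\big(Q_{V^*}(x,a)\big).\end{aligned}$$

Taking the maximum over actions gives

$$(F\overline V)(x)\le\ell(V^*(x))=\varphi(V^*(x))\le\overline V(x).\tag{5}$$

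Second, the iteration cannot pass $\overline V$. Initially $V\le\overline V$. If all values read by a backup are at most those of $\overline V$, its unrounded result is at most $\overline V(x)$ by (5). The rounded result is also at most $\overline V(x)$, because $\overline V(x)$ is a grid point.

The values increase within $G_k\cap[0,1]$, so each changes at most $N_k$ times. A stable $V$ satisfies $V\ge FV$, and Theorem 1 completes part 1.

For part 2, note that (5) used only two properties of the maximum: it is monotone, and it commutes with increasing affine maps. The construction therefore applies to the minimisation problem with rewards $1-R$, whose value is $1-V^*$. Reflecting the result gives a grid-valued function $\underline V$ with

$$V^*-\epsilon\le\underline V\le V^*,\qquad\underline V\le F\underline V.\tag{6}$$

As before, backup (4) cannot pass $\underline V$, and the values decrease within $G_k\cap[0,1]$. A stable $V$ satisfies $V\le FV$, so Theorem 1 applies. ■

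In particular, VI with sweeps stops after at most $nN_k+1=(n\log H/\epsilon)^{O(\log n)}$ sweeps. For fixed $n$ and $\epsilon$, this is $O((\log H)^{\lfloor\log_2n\rfloor})$. The stopping condition is that a sweep changes nothing.

The value of a matrix game has the two properties used in (5). The bounds on the values and on the number of changes therefore also hold for discounted zero-sum stochastic games, with alternating or simultaneous moves.

For MDPs, high accuracy can be obtained by running the algorithm in phases. This needs a second stored number per state and synchronisation between phases.

*Corollary 1:* After $i$ runs of part 1 of Theorem 2, each with $\epsilon=1/2$ and suitably shifted rewards, one obtains a monotone optimistic $U\le V^*+2^{-i}$.

*Proof:* Start with $U=1$. Suppose that $U$ is monotone optimistic and $U\le V^*+D$. Define

$$R'_x(a)=1-\frac HD\big(U(x)-Q_U(x,a)\big)\le1.$$

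Under the substitution $V=U-D(1-V')$, we have $Q_V(x,a)=U(x)-D(1-Q'_{V'}(x,a))$, where $Q'$ uses the rewards $R'$. The new optimal value is therefore $1-(U-V^*)/D\ge0$. Run (3) from $V'=0$ and substitute back. The result is monotone optimistic, with error at most $D/2$. ■

## V. Best Actions Only And Proper Policies

Grześ and Hoey [5] showed that, with optimistic initial values, it suffices to update one best action in each visit to a state. This update, BAOnce, can be rounded as well. Store $Q(x,a)$, initially 1, and let $V(x)=\max_aQ(x,a)$. In each sweep, choose one best action $\pi(x)$ at every state and set $Q(x,\pi(x))\leftarrow\lfloor Q_V(x,\pi(x))\rfloor_k$.

*Corollary 2:* Let $K=n$. Within $mN_k+1$ sweeps, some sweep changes no Q-value. The policy chosen in that sweep satisfies $V^\pi\ge V^*-\epsilon$.

*Proof:* By induction, the Q-values never increase and stay in $G_k\cap[0,1]$. This bounds the number of sweeps. With $\underline V$ from (6), the inequalities $Q(x,a)\ge\lfloor Q_{\underline V}(x,a)\rfloor_k$ hold initially. They imply $V\ge\underline V$, so every update preserves them. In the last sweep $V(x)\le Q_V(x,\pi(x))$ for all $x$, and Theorem 1 gives $V^\pi\ge V\ge\underline V$. ■

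Next, consider an undiscounted problem with a goal state of value 0 and $n$ other states. Actions have positive costs $c_x(a)$, and the optimal expected cost $J^*$ is finite. Given an upper bound on $J^*$, scale the costs so that $J^*\le1/2$, and choose $H$ so that all costs are at least $1/H$. Start from $J=0$ and use

$$J(x)\leftarrow\max\Big\{J(x),\Big\lceil\min_a\Big(c_x(a)+\sum_yT_{x,a}(y)J(y)\Big)\Big\rceil_{k+1}\Big\}.$$

*Theorem 3:* Let $K=n$. In any order of backups, every state changes its value at most $N_{k+1}$ times. Once $J$ is stable, its greedy policy $\pi$ is proper and $J^*\le J^\pi\le J\le(1+\epsilon)J^*$.

*Proof:* Apply Lemma 2(b) to the values of $J^*$ at non-goal states, and put $\overline J=\lceil\varphi\circ J^*\rceil_{k+1}$. It vanishes at the goal. Elsewhere $J^*\ge1/H$, so

$$\overline J\le(1+\epsilon/2)J^*+\delta\le(1+\epsilon)J^*\le1.$$

Let $a$ be optimal at $x$, with cost $c$. A supporting line of $\varphi$ at $J^*(x)$ has slope at least $1+\epsilon/8$, and $\sum_yT_{x,a}(y)J^*(y)=J^*(x)-c$. Therefore

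$$c+\sum_yT_{x,a}(y)\overline J(y)\le c+\varphi(J^*(x))-(1+\epsilon/8)c+\delta\le\overline J(x).$$

As in Theorem 2, the iteration stays below $\overline J$, which also bounds the number of changes.

A stable $J$ satisfies $J(x)\ge c_x(\pi(x))+\sum_yT_{x,\pi(x)}(y)J(y)$. Since $J\ge0$, the expected cost of any number of steps of $\pi$ is at most $J$. Costs are at least $1/H$, so $\pi$ reaches the goal in finite expected time, and $J^\pi\le J$. ■

In terms of costs, the final $J$ is monotone pessimistic and has a proper greedy policy. These are the two conditions that [5] requires of the initialisation of backward value iteration.

## VI. Bounds Independent Of The Number Of States

Theorem 2 allows every state to be a separate place in which the process can remain for a long time. A large MDP may have only a few such regions. In that case, their number can replace $n$.

*Definition 4:* A stationary policy $\pi$ is $(K,\Delta)$-metastable if there is a non-empty set $Z\subset[0,1]$ of at most $K$ numbers with the following property. From every state $x$, with probability at least $1/4$, the trajectory $X_0=x,X_1,\dots$ of $\pi$ satisfies

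$$|V^\pi(X_t)-V^\pi(x)|\ge\operatorname{dist}(V^\pi(x),Z)\quad\text{for some }t\le\Delta.$$

Either of the following conditions is sufficient, whatever the rewards.

- There are $K$ states such that, from every state, one of them is visited within $\Delta$ steps with probability at least $1/4$. Take their values as $Z$.
- There are distributions $\nu_1,\dots,\nu_K$ such that, from every state, the law of $X_\Delta$ is within total variation distance $1/4$ of a mixture of them. Let $Z$ contain a median of $V^\pi$ under each $\nu_i$. The required inequality then has probability at least $1/2$ under every mixture.

Neither condition limits how rarely the process moves between regions.

Let $\eta'=2^{-p'}$ be the largest power of two not exceeding $\eta/(130B\Delta)$. Subdivide every cell of level $k$ once more, using blocks with $p'$ in place of $p$, and call the resulting grid $G^+$. Its number of cells in $[0,1]$ is at most

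$$N_k\cdot2B/\eta'\le N^+:=130\,\Delta\,\Lambda^{k+2}.$$

No point of $G_k$ is interior to a cell of level $k$. Hence (2), with $\eta'$ in place of $\eta$, gives

$$t-\lfloor t\rfloor_+\le\max\{\delta,\eta'|t-\zeta|\}\qquad\text{for all }t\in\mathbb R,\ \zeta\in G_k.\tag{7}$$

*Theorem 4:* Suppose that some optimal policy is $(K,\Delta)$-metastable, for an integer $1\le\Delta\le H/2$. Start from $V=1$ and use backup (4) with the grid $G^+$, in any order. Every state changes its value at most $N^+$ times. Once $V$ is stable, its greedy policy $\pi$ satisfies $V^*-\epsilon\le V\le V^\pi$. A stable $V$ can be reached in $O(MN^+(B+\log m))$ arithmetic operations.

*Proof:* It suffices to construct a function with values in $G^+$ that satisfies (6). We work with the reflected problem. Let $P$ be the transition matrix of the given optimal policy, let $r$ be one minus its reward vector, and put $v=1-V^*$. Then $v=(1-\gamma)r+\gamma Pv$. Reflect $Z$ as well.

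*First, we add curvature to $\varphi$.* Take $\varphi$ from Lemma 2(a), put $\kappa=\eta/(2B)$, and define

$$\omega(s)=\int_0^s\ln\frac{1+\delta}{u+\delta}\,du,\qquad f(t)=\varphi(t)+\kappa\,\omega(\operatorname{dist}(t,Z)).$$

On $[0,1]$ we have $0\le\omega\le1$, $0\le\omega'\le B$ and $\omega''(s)=-1/(s+\delta)$. The added term is concave on each interval free of points of $Z$. At a point of $Z$ its slope rises by at most $2\kappa B=\eta$, which the drop in the slope of $\varphi$ absorbs.

Thus $f$ is concave and 2-Lipschitz on $[0,1]$. It agrees with $\varphi$ on $Z$ and satisfies $t+\epsilon/4\le f(t)\le t+\epsilon$. Away from its breakpoints, $-f''(t)=\kappa/(\operatorname{dist}(t,Z)+\delta)$.

Fix a state $x$, put $D=\operatorname{dist}(v(x),Z)$, and let $\ell$ be a supporting line of $f$ at $v(x)$. Within distance $D$ of $v(x)$, the curvature is at least $\kappa/(2D+\delta)$. So every $t\in[0,1]$ with $|t-v(x)|\ge D$ satisfies

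$$\ell(t)-f(t)\ge\frac{\kappa D^2}{2(2D+\delta)}\ge\frac{\kappa(D-\delta)}4.\tag{8}$$

*Second, curvature produces slack.* Run the chain from $x$, and stop it before each transition with probability $1-\gamma$. Let $Y_t=v(X_t)$ while it runs. After it stops, let $Y_t$ be the value of $r$ at its last state. Then $Y_t$ is a martingale in $[0,1]$. The functions $u_t(x)=\mathbb E_xf(Y_t)$ are non-increasing in $t$ and satisfy

$$u_0=f\circ v,\qquad u_{t+1}=(1-\gamma)f\circ r+\gamma Pu_t.$$

Put $b=u_0-u_\Delta\ge0$. Let $\tau$ be the first time at which $|Y_t-v(x)|\ge D$, capped at $\Delta$. This inequality is reached by time $\Delta$ with probability at least $\gamma^\Delta/4\ge1/8$. Optional stopping and (8) give

$$b(x)\ge\mathbb E_x[\ell(Y_\tau)-f(Y_\tau)]\ge\kappa(D-\delta)/32.\tag{9}$$

Now let $W=\frac1\Delta\sum_{t=0}^{\Delta-1}u_t$. Then $u_0-b\le W\le u_0$. Summing the recurrence and using $f\circ r\ge r+\epsilon/4$, we obtain

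$$(1-\gamma)r+\gamma PW\le W-b/\Delta-\delta.\tag{10}$$

*Third, the slack pays for rounding.* Let $z\in Z$ be nearest to $v(x)$, and put $\zeta=\lceil\varphi(z)\rceil_k$. By (9),

$$|W(x)-\zeta|\le b(x)+2D+\delta\le65\,b(x)/\kappa+3\delta.$$

Since $\eta'\le\kappa/(65\Delta)$, inequality (7) shows that $\overline V=\lfloor W\rfloor_+$ satisfies $W-b/\Delta-\delta\le\overline V\le W$. By (10), $(1-\gamma)r+\gamma P\overline V\le\overline V$. Consequently $v\le\overline V\le u_0\le v+\epsilon$. The function $\underline V=1-\overline V$ satisfies (6), and the claims about $V$ follow as in Theorem 2.

For the running time, keep the unrounded values $Q_V(x,a)$ of each state in a heap, and keep a list of the states with $(FV)(x)<V(x)$. Backing up a listed state always changes its value. A change of $V(y)$ costs one rounding, plus one heap update for each transition into $y$. Summing over states gives the bound. ■

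For fixed $K$ and $\epsilon$, the running time is $M\Delta$ times a polynomial in $\log H$ and $\log m$. The algorithm needs the numbers $K$ and $\Delta$, but it does not identify the regions, and nothing is assumed about other policies. If the assumption fails, the time bound still holds and $V$ remains a lower bound on the value of the returned policy.

The closest earlier methods remove slow modes explicitly, by adaptive aggregation [18], by deflating eigenvectors [19], or by using a renewal state common to all policies [20]. We know of no earlier bound that is nearly linear in $M$ and polylogarithmic in $H$ under the assumption of Theorem 4 with $K\ge2$.

## VII. The Limits Of Local Backups

We now show that an exponent of about $\log_2n$ is necessary.

*Definition 5:* A *local rule* is a function $g$ with values in $[0,1]$. Its arguments are the reward of an action, its self-loop probability, the current value of its state, and the multiset of pairs $(T_{x,a}(y),V(y))$ over its other successors. It is non-decreasing in all the state values that it reads. A backup sets $V(x)$ to the maximum of $g$ over the actions of $x$.

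The rule may depend on $n$ and $\gamma$, and need not be continuous or computable. Standard, damped and single-sided backups are local rules, as are elimination of self-loops and rounding to any grid. We call a rule *safe* if, on every MDP with at most $n$ states and discount factor $\gamma$, no sequence of backups from $V=0$ takes a value above $V^*+1/4$.

Throughout this section, $n\ge6$, $q=\lfloor\log_2(n/6)\rfloor$ and $\lambda=8n$. Let $d$ be the largest integer with $\lambda^{2d+2}\le H/2$, and assume $d\ge q$.

We first need a counting lemma. Consider a totally ordered set in which certain closed intervals with distinct endpoints are designated *$j$-gaps*, for $0\le j\le d$. An interval is *$j$-long* if it contains an $i$-gap for some $i\ge j$. For $S\subseteq\{1,\dots,d\}$, define patterns recursively.

- An $\emptyset$-pattern is a 0-gap that is not 1-long. Its scale is 0.
- If $j=\max S$, an $S$-pattern has scale $j$ and is not $(j+1)$-long. It consists, in order, of a $j$-gap, an $(S\setminus\{j\})$-pattern, three $j$-gaps, another $(S\setminus\{j\})$-pattern, and a $j$-gap. The two smaller patterns are its *halves*.

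For $|S|=q$, this recursion uses $6\cdot2^q-4\le n-2$ endpoints.

*Lemma 3:* If an $S$-pattern exists for every $S$ of size $q$, then there are $\binom dq$ pairwise disjoint 0-gaps.

*Proof:* Call two intervals *$j$-apart* if they are disjoint and the closed interval between them is $j$-long. For $j=d,\dots,0$ we construct families $\mathcal P_j(S)$ of $S$-patterns, indexed by $S\subseteq\{1,\dots,j\}$. Their sizes sum to $\binom dq$, and the members of each family are pairwise $(j+1)$-apart. For $j=d$, take one pattern for each $S$ of size $q$.

Let $j\ge1$ and $S\subseteq\{1,\dots,j-1\}$. We claim that each $A\in\mathcal P_j(S\cup\{j\})$ has a half that is $j$-apart from all members of $\mathcal P_j(S)$. Otherwise its lower half fails for some $C$, and its upper half fails for some $C'$. Each half has a $j$-gap on both sides within $A$, so $C$ and $C'$ both meet $A$.

If $C\ne C'$, the $(j+1)$-long interval between them lies in $A$, which is impossible. If $C=C'$, this interval contains the middle one of the three central gaps. That is also impossible, because an $S$-pattern is not $j$-long.

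Form $\mathcal P_{j-1}(S)$ from $\mathcal P_j(S)$ and one such half of each $A$. Its members are pairwise $j$-apart, and the total size is preserved. Finally, $\mathcal P_0(\emptyset)$ is the required family. ■

*Theorem 5:* For every safe local rule there is a Markov chain with four states on which, starting from $V=0$, no sequence of at most $\binom dq$ backups achieves $V\ge V^*-1/4$.

*Proof:* Put $t=\binom dq$, and suppose that $t$ backups suffice on every such chain. Let $V_i$ denote the synchronous iterates of the rule from zero. By monotonicity they increase with $i$. Moreover, $V_i$ is at least the result of any $i$ single backups and at most the result of $i$ sweeps.

*The instances.* All our MDPs have two absorbing states, *win* with reward 1 and *lose* with reward 0. Every other action has reward 0, one ordinary successor, and one of the following types, for $0\le j\le d$:

- type $j^+$ leads to *win* with probability $a_j=\lambda^{2j+1}/H$;
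- type $j^-$ leads to *lose* with probability $\lambda a_j$.

With the remaining probability, the action leads to its ordinary successor.

A *test chain* has two ordinary states that lead to each other. The first has type $i^+$, and the second has type $i^+$ or $j^-$ with $j<i$. The value of the first state is at least

$$\frac{\gamma a_i}{a_i+a_i/\lambda+2/H}\ge\frac{\gamma}{1+3/\lambda}>\frac34.$$

By our assumption, $V_t$ exceeds $1/2$ at that state.

For each $S$ of size $q$, build an MDP whose ordinary states are the endpoints in the recursive layout of an $S$-pattern. For each $j$-gap of the layout, its upper endpoint has an action of type $j^+$ leading to its lower endpoint. For each sub-pattern of scale $j$, including the whole pattern, its first state has an action of type $j^-$ leading to its last state.

All ordinary states of this MDP have $V^*\le1/4$. Indeed, a deterministic stationary policy follows a path into a cycle. Let $j$ be the largest index of a positive action on that cycle. The cycle must cross the corresponding gap upwards, so it contains an action of type $i^-$ with $i\ge j$. The value $w$ at the state of this action satisfies $w\le(1-\lambda a_i)(na_j+w)$, and hence $w\le n/\lambda$. The path to that state adds at most $na_d\le n/\lambda$. The total is at most $2n/\lambda=1/4$. By safety, all iterates at ordinary states are at most $1/2$.

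*The ordered set.* A *level* is an interval $[0,s]$ or $[0,s)$ that contains 0 and lies in $[0,1/2]$. Levels are totally ordered by inclusion. Using them in place of limits avoids any assumption of continuity.

The iterates at *win* and *lose* are the same in all our MDPs. Let $g_e(w,w')$ be the output of the rule for an action of type $e$, with own value $w$, ordinary successor value $w'$, and the absorbing states at their values in $V_t$. Say that a level $L$ is *$e$-closed over* $L'$ if $g_e(w,w')\in L$ for all $w\in L$ and $w'\in L'$. This remains true when $L'$ is made smaller.

If $(e,e')$ are the types of a test chain, then

$$\text{no levels }L,L'\text{ have }L\ e\text{-closed over }L'\text{ and }L'\ e'\text{-closed over }L.\tag{11}$$

Otherwise the iterates of that chain would remain in $L\times L'$ up to time $t$.

Whenever $L$ is $j^+$-closed over $L'$, designate $[L',L]$ a $j$-gap. Here $L'\subsetneq L$, since otherwise $L$ would be $j^+$-closed over itself, contrary to (11).

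In the MDP for $S$, give each ordinary state the level $L(x)=\bigcup_i[0,V_i(x)]$. If $x$ has an action of type $e$ leading to $y$, then $L(x)$ is $e$-closed over $L(y)$. Thus every $j$-gap of the layout becomes a $j$-gap of levels.

Consider a sub-pattern of scale $j$, with first state $x$ and last state $y$. Suppose that $[L(x),L(y)]$ contains an $i$-gap $[L',L]$ with $i>j$. Then $L$ is $i^+$-closed over $L(x)$, and $L(x)$ is $j^-$-closed over $L$. This contradicts (11). The levels therefore form an $S$-pattern.

*The contradiction.* Lemma 3 gives disjoint 0-gaps $[L'_1,L_1],\dots,[L'_t,L_t]$, listed in increasing order. In the test chain with types $(0^+,0^+)$, both ordinary states have the same iterate $w_i$. We have $w_0=0\in L'_1$. For $i\le t$, if $w_{i-1}\in L'_i$ then $w_i\in L_i$, and $L_i\subseteq L'_{i+1}$ when $i<t$. Hence $w_t\le1/2$, a contradiction. ■

For fixed $n$, the bound is $\Omega((\log H)^q)$ with $q\ge\lfloor\log_2n\rfloor-3$, while Theorem 2 has exponent $\lfloor\log_2n\rfloor$. For $H=2^n$ and $\epsilon=1/4$, the two theorems show that the optimal number of backups is $n^{\Theta(\log n)}$. This holds even if the order is chosen with full knowledge of the MDP.

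The actions in this proof follow the reduction from parity games to stochastic games in [21]. Lemma 3 is a variant of the lower bound for universal trees [22]. That bound counts the labels available to an algorithm, whereas Theorem 5 allows a continuum of values and bounds the time.

Theorem 5 concerns a pessimistic start. For rounding, the size of the grid can be bounded for both directions, and already for policy evaluation.

*Theorem 6:* Let $G\subset[0,1]$. Suppose that every Markov chain with at most $n$ states and discount factor $\gamma$ has a monotone optimistic function with values in $G$ and within $1/8$ of $V^*$. Then $|G|>\binom dq$. The same holds with "pessimistic" in place of "optimistic".

*Proof:* The second claim follows from the first by reflection. Put $\rho=2n/H$, and call an interval of $G$ a $j$-gap if its length is at least $\rho\lambda^j/2$.

Given $S$ of size $q$, place points $1/3=v_1<\dots<v_l$ in the layout of an $S$-pattern, giving each gap of scale $j$ the length $\rho\lambda^j$. Then $v_l\le2/3$. Put $v_0=0$, $v_{l+1}=1$ and $w_i=v_{i+1}-v_i$. State $i$ has reward $v_i$, and states $0$ and $l+1$ are absorbing. Every other state $i$ moves to $i+1$ with probability $w_{i-1}/(w_{i-1}+w_i)$, and otherwise to $i-1$. If $P$ is this transition matrix, then $Pv=v$, so $V^*=v$.

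Let $V=v+e$ be the assumed function. Then $0\le e\le1/8$ and $e\ge\gamma Pe$. With $s_i=(e_{i+1}-e_i)/w_i$, we obtain

$$\frac{w_{i-1}w_i}{w_{i-1}+w_i}(s_i-s_{i-1})=(Pe-e)_i\le\frac1{8H}.$$

All $w_i$ are at least $\rho$, so $s_i-s_{i-1}\le1/(8n)$. Also $s_0\le3/8$ and $s_l\ge-3/8$. Hence $|s_i|\le1/2$ for all $i$.

The values of $V$ thus reproduce every gap within a factor in $[1/2,3/2]$. A sub-pattern of scale $j$ has length at most $\frac32n\rho\lambda^j<\rho\lambda^{j+1}/2$. So $G$ contains an $S$-pattern, and Lemma 3 applies. ■

## VIII. Conclusion

The set of numbers in which values are stored can change the convergence of value iteration from exponential to quasi-polynomial. The specific results are:

- Rounded backups reach normalised accuracy $\epsilon$ after $(n\log H/\epsilon)^{O(\log n)}$ value changes, in any order and with outdated information, in discounted MDPs and zero-sum games.
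- Rounding is compatible with updating best actions only. With positive costs, it yields a proper policy and a monotone bound within a factor $1+\epsilon$ of the optimum.
- If one optimal policy is $(K,\Delta)$-metastable with $\Delta\le H/2$, then for fixed $K$ and $\epsilon$ the running time is $M\Delta$ up to polylogarithmic factors.
- No safe local rule started from zero can reduce the exponent of $\log H$ by more than 3, whatever the order of backups.

The constants in our grids are large and we report no experiments, so the value of coarser grids in practice remains to be tested. Theorem 5 does not cover rules with additional memory, rules that use state names, or non-monotone steps such as over-relaxation. It is also open whether a local rule other than rounding can converge in polynomially many backups on MDPs from an optimistic start.
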